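# Ten Poses Determine Every Non-Periodic Motion of a Free-Floating Triaxial Target of Known Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how fast a free-floating satellite (Target) can tumble before equally spaced pose measurements stop determining its velocity. For a steady spin, the answer is the Nyquist limit of half a turn per sample. We show that for a Target with known inertia and three distinct principal moments, only periodic attitude motions have aliases. Firstly, ten consecutive exact poses distinguish any non-periodic motion from all other motions, for every sampling time and with no bound on the speed. Secondly, three poses suffice for almost every motion, whereas two never do. Finally, for almost every motion and a fixed number of at least three samples, errors of size $\delta\to0$ leave an unambiguous range of speeds of order $\delta^{-1/2+o(1)}$. Within this range the angular velocity is recovered with error $O(\delta)$, and the exponent $1/2$ is sharp.

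## I. Introduction

A servicing spacecraft must know the velocity of a tumbling Target before grasping it. If the Target is non-cooperative, this velocity has to be inferred from camera poses, which arrive slowly. In [1], an observer on $\mathrm{SE}(3)$ was designed for this purpose around a model of the free rigid body, which is meant to bridge the gaps between images. Its stability analysis is in continuous time and does not say how long those gaps may be. A steady spin looks the same if a full turn is added between images, so one expects that the Target must turn by less than half a revolution per sample. We ask whether this is so: *which free motions can be told apart from their sampled poses when nothing is known about their speed?*

For continuously measured attitude, the velocity estimation problem is well understood. In [2], a globally convergent observer was given, and in [3] and [4], global exponential convergence was obtained. In [5], the free motions that fail to excite an observer using one continuously measured vector were classified. For discrete data, [6] posed attitude and rate determination under Euler dynamics as a generalized Wahba problem. Recently, [7] fitted inertia and velocity to sampled attitudes by shooting. That method is initialized from logarithms of successive attitude increments, which presupposes less than half a turn per sample.

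General results on sampled observability do not settle the question either. In [8], the output map is generic. In [9], the experiments, here the sampling instants, are generic, and equally spaced instants form a null set. In [10], the state space is compact and the sampling is sufficiently fast. In our problem the dynamics, the output and the clock are prescribed, and the speed is unbounded. To our knowledge, neither the set of aliased motions nor a sufficient number of samples was known in this setting.

We make three contributions, all for a triaxial Target of known inertia.

1. A motion has an alias if and only if its attitude is periodic, and ten poses determine every other motion (Theorem 1).
2. Three poses determine almost every motion, through a linear system followed by a search over one integer. Two poses determine none (Theorem 2).
3. For almost every motion, errors of size $\delta$ in a fixed number of at least three samples restore a speed limit, of order $\delta^{-1/2+o(1)}$ (Theorem 3).

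The proofs use Jacobi's solution of the free rigid body [11], [12], the device of intersecting a curve with its translates, which comes from zero estimates on group varieties [13], and a bilinear identity that underlies the discretization of Hirota and Kimura [14], [15].

The paper proceeds as follows. Sec. II fixes the model and Sec. III formulates the problem. Sec. IV treats exact measurements and Sec. V treats errors. Sec. VI shows that the hypotheses are needed, and Sec. VII concludes. The lemmas are proved in the Appendix.

## II. Free-floating motion on $\mathrm{SE}(3)$

### A. Notations and definitions

The pose of the Target's center-of-mass frame is $g\equiv(R,r)\in\mathrm{SE}(3)$, and its body velocity is $(\omega,v)$. The matrix $\omega_\times$ represents the cross product with $\omega$, $\mathbb I$ is the identity, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis. The triple $(i,j,l)$ denotes a cyclic permutation of $(1,2,3)$, and $\mathrm i=\sqrt{-1}$. The sampling time $T>0$ is arbitrary. The value of a quantity at time $kT$ is written with brackets, as in $R[k]$.

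The body axes are principal axes of the rotational inertia $I$. Unless stated otherwise, the Target is *triaxial*:
$$A=I^{-1}=\operatorname{diag}(a_1,a_2,a_3),\qquad 0<a_1<a_2<a_3 .$$
The ENVISAT model used in [1] is an example.

### B. Kinematics and dynamics

The equations of free motion are
$$\dot R=R\omega_\times,\qquad \dot r=Rv,\qquad I\dot\omega=I\omega\times\omega,\qquad \dot v=v\times\omega .$$
Since $Rv$ is constant, $v(0)=R[0]^\top(r[1]-r[0])/T$. Translation is therefore never ambiguous, and from now on a *motion* means the attitude part of a solution.

The angular momentum $L=RI\omega$ is constant. For $L\neq0$, put
$$\ell=L/|L|,\qquad \gamma=R^\top\ell,\qquad B=RAR^\top,\qquad \tau=|L|T .$$
We use the scaled time $s=|L|t$, in which the samples are taken at $s=k\tau$. With a prime for $d/ds$,
$$R'=R\,(AR^\top\ell)_\times ,\qquad \gamma'=\gamma\times A\gamma . \tag{1}$$
The normalized energy $h=\gamma^\top A\gamma=\ell^\top B\ell$ is constant. There are three classical types of motion [12].

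- A motion is *steady* if $\gamma$ is constant or $L=0$. Steady motions are periodic.
- It is a *separatrix* motion if it is not steady and $h=a_2$. This energy level consists of two great circles through $\pm\mathbf e_2$, and $\gamma$ runs along one of the four half circles.
- It is *regular* if $h\in(a_1,a_2)\cup(a_2,a_3)$. Then $\gamma$ runs around a simple closed curve.

On a non-steady motion, $\gamma_3$ never vanishes if $h\ge a_2$, and $\gamma_1$ never vanishes if $h\le a_2$. Hence $\gamma$ never visits two antipodal points.

For a regular motion, let $P=P(h)$ be the least period of $\gamma$. By Lemma 3, there is a *precession number* $\varrho=\varrho(h)$ such that
$$R(s+P)=\exp(2\pi\varrho\,\ell_\times)\,R(s), \tag{2}$$
and the motion is periodic exactly when $\varrho$ is rational.

## III. Problem formulation

In [1], the camera measures $g_l\,g\,g_r$ with known poses $g_l,g_r$. We may therefore take $g[k]$ itself as the measurement.

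**Def. 1** (*Alias*). An $N$-*alias* of a motion $R$ is a different motion $\tilde R$ of the same Target with $\tilde R[k]=R[k]$ for $0\le k<N$. It is an *alias* if this holds for all $k\ge0$. We say that $N$ poses *determine* $R$ if $R$ has no $N$-alias.

Quantities belonging to $\tilde R$ carry a tilde. By Lemma 1, a non-periodic motion has no $2$-alias whose momentum is zero or parallel to $L$. The problem is thus to find the momentum axis.

### A. The energy residual

Choose the inertial frame so that $\ell=\mathbf e_3$. With $u=\mathbf e_1+\mathrm i\mathbf e_2$, define
$$p=u^\top B\ell,\qquad q=u^\top Bu,\qquad m=\tfrac12\bar u^\top Bu=\tfrac12(\operatorname{tr}A-h).$$
The complex functions $p,q$ and the constants $h,m$ determine $B$.

For a second motion with $\tilde L\ne0$, put $\xi=u^\top\tilde\ell$ and $\chi=\ell\cdot\tilde\ell$, so that $|\xi|^2+\chi^2=1$. We evaluate its energy law along the first motion:
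$$F(s):=\tilde\ell^\top B(s)\tilde\ell-\tilde h=\tfrac12\operatorname{Re}(\bar\xi^2q)+2\chi\operatorname{Re}(\bar\xi p)+c_0 , \tag{3}$$
where $c_0=m|\xi|^2+h\chi^2-\tilde h$. If $\tilde R$ is an $N$-alias, then $F(k\tau)=0$ for $0\le k<N$. The speed of the second motion does not appear in (3).

### B. The bilinear residual

Let $\operatorname{per}$ denote the permanent of the $3\times3$ matrix with given columns. For $\mathbf v\in\mathbb R^3$, put $\mathbf v[k]=R[k]^\top\mathbf v$. Three samples define two quadratic forms and one cubic form:
$$\begin{aligned}
\Psi_1(\mathbf v)&=\mathbf v^\top(B[1]-B[0])\mathbf v,\qquad \Psi_2(\mathbf v)=\mathbf v^\top(B[2]-B[1])\mathbf v,\\
\Psi_3(\mathbf v)&=\operatorname{per}(\mathbf v[1],\mathbf v[1],\mathbf v[0]+\mathbf v[2])-2\operatorname{per}(\mathbf v[0],\mathbf v[1],\mathbf v[2]).
\end{aligned}$$
All three vanish at the momentum of any motion through these samples. For $\Psi_1$ and $\Psi_2$ this is conservation of energy, and for $\Psi_3$ it is Lemma 7.

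Multiply $\Psi_1$ and $\Psi_2$ by each of the six quadratic monomials, and $\Psi_3$ by each of the three coordinates. Let $M$ be the $15\times15$ matrix whose rows are the coefficients of the resulting quartics, and let $\mu(\mathbf v)$ be the vector of the fifteen quartic monomials. Every motion $\tilde R$ through the three samples then satisfies
$$M\,\mu(\tilde L)=0 . \tag{4}$$

## IV. Observability at arbitrary speed

### A. Every motion

**Theorem 1** (*Main result*). For a triaxial Target of known inertia, any $T>0$ and any motion $R$, the following are equivalent:

1. $R$ is periodic;
2. $R$ has an alias;
3. $R$ has a $10$-alias.

*Proof.* By Lemma 1, item 1 implies item 2, which implies item 3. Suppose that $R$ is not periodic and has a $10$-alias $\tilde R$. By Lemma 1, the matrices $B[0],\dots,B[9]$ are distinct, and the two momenta are nonzero and not parallel. Thus $\xi\ne0$ and $|\chi|<1$. We derive a contradiction in two parts.

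*Part 1: neither motion is a separatrix motion.* Then $R$ is regular. Substituting Lemma 4 in (3), we get
$$\sigma(z)F=\sum_{j=-2}^{2}c_j\,\sigma(z+jb)\,y^j ,$$
where $c_2,c_1,c_{-1},c_{-2}$ are nonzero multiples of $\bar\xi^2,\chi\bar\xi,\chi\xi,\xi^2$, respectively.

The points $(z[k],y[k])$, $0\le k\le9$, form an arithmetic progression in the group $G$ of Lemma 5. They are distinct in $G$, because $p$ and $q$ are functions on $G$ and the $B[k]$ are distinct. Lemma 5 gives $\chi=0$, $c_0=0$ and $4b\in\Gamma$. The first two equalities give $\tilde h=m$, and Lemma 4 then gives $\tilde h=a_2$.

As $\tilde R$ is not a separatrix motion, it is a steady spin about the middle axis. Hence $B[k]\tilde\ell=a_2\tilde\ell$ for $0\le k\le9$. The plane orthogonal to $\tilde\ell$ contains $\ell$. On this plane, $B[k]$ is a symmetric $2\times2$ matrix with eigenvalues $a_1,a_3$ and diagonal entry $\ell^\top B[k]\ell=h$. There are at most two such matrices, which contradicts the distinctness of the $B[k]$.

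*Part 2: one motion is a separatrix motion.* Such a motion is not periodic, so after exchanging names we may assume that it is $R$. We use $\nu,x,y,\mathbf n$ from Lemma 6, and put $\theta=\bar\xi y$ and $\rho=e^{\mathrm ih\tau}$. Then (3) becomes
$$F\cosh x=\big((m-h)\operatorname{Re}\theta^2+c_0\big)\cosh x+\nu\,(\operatorname{Im}\theta^2)\sinh x+2\chi\nu\operatorname{Re}\theta .$$
At $s=k\tau$, the right side is a linear combination of at most eight geometric sequences in $k$. Their ratios are
$$e^{\nu\tau}\rho^{j},\quad e^{-\nu\tau}\rho^{j}\quad(j=0,\pm2),\qquad \rho^{\pm1}.$$
The combination vanishes at ten consecutive integers. By the Vandermonde determinant, the total coefficient of each distinct ratio is zero. In particular, the three parts whose ratios have modulus $e^{\nu\tau}$, $e^{-\nu\tau}$ and $1$ vanish separately, so that
$$\operatorname{Im}\big(\theta[k]^2\big)=0,\qquad \chi\operatorname{Re}\theta[k]=0 . \tag{5}$$
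Each $\theta[k]$ is therefore real or purely imaginary. Moreover, by Lemma 6,
$$\operatorname{Re}\theta[k]=\tilde\ell\cdot R[k]\mathbf n=\tilde\gamma[k]\cdot\mathbf n,\qquad 0\le k\le 9 .$$

Suppose first that one of these $\theta[k]$ is purely imaginary. Then $\tilde\gamma$ lies on the great circle orthogonal to $\mathbf n$, which is invariant under (1). At all ten samples, $\gamma[k]\cdot\tilde\gamma[k]=\chi$. If $\tilde\gamma=\pm\mathbf e_2$, this makes $\tanh x[k]$ constant, which is false. Otherwise $\tilde\gamma$ also has the form (12), with the same $\mathbf n$, and for fixed signs
$$\pm\sinh x[k]\sinh\tilde x[k]\pm1-\chi\cosh x[k]\cosh\tilde x[k]=0,\qquad 0\le k\le9 .$$
The left side is a combination of at most five geometric sequences. Since $\tau,\tilde\tau>0$, the ratio $e^{\nu(\tau+\tilde\tau)}$ occurs only once. Its coefficient is a nonzero multiple of $\pm1-\chi\neq0$, a contradiction.

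Suppose next that all ten $\theta[k]$ are real. By (5), $\chi=0$. Hence $|\theta|=1$ and $\tilde\gamma[k]=\pm\mathbf n$. The sign does not depend on $k$, because $\tilde\gamma$ cannot visit antipodal points. It follows that $\tilde\omega$ has period $T$. Thus $U=R[k]^\top R[k+1]$ is independent of $k\in\{0,\dots,8\}$, and it fixes $\mathbf n$.

Now $\gamma[k]=U\gamma[k+1]$, and both vectors are orthogonal to $\mathbf n$. Their inner product is therefore independent of $k$. By (12), it equals
$$1-\frac{\cosh(\nu\tau)-1}{\cosh x[k]\,\cosh x[k+1]} .$$
Hence $\cosh x[0]=\cosh x[2]$ and $\cosh x[1]=\cosh x[3]$. These give $x[1]=0$ and $x[2]=0$, although $x[2]-x[1]=\nu\tau>0$. $\square$

### B. Almost every motion

**Theorem 2** (*Three poses*). Fix a triaxial Target of known inertia and $T>0$.

1. Every motion has a $2$-alias.
2. For Lebesgue-almost every $\omega(0)\in\mathbb R^3$ and every $R[0]$, the matrix $M$ has rank $14$ and three poses determine the motion.

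*Proof.* Motions are the geodesics of the kinetic energy metric on $\mathrm{SO}(3)$. Each of the two homotopy classes of paths from $R[0]$ to $R[1]$ contains a geodesic parametrized by $[0,T]$. This proves item 1.

For item 2, a change of inertial frame preserves the rank of $M$, so let $R[0]=\mathbb I$. By (4), the rank is at most $14$ when $L\neq0$. The entries of $M$ are real-analytic functions of $\omega(0)\in\mathbb R^3$. The rank is therefore $14$ almost everywhere, provided that it is at least $14$ for one motion.

Consider first the formal samples $R[k]=\Pi^k$, where $\Pi$ is the rotation by $2\pi/3$ about $\ell_*=(1,1,1)/\sqrt3$. It permutes the coordinates cyclically. Then $\Psi_1$ and $\Psi_2$ are independent, diagonal and traceless, so they span the same space as $\mathbf v_1^2-\mathbf v_3^2$ and $\mathbf v_2^2-\mathbf v_3^2$. Modulo multiples of these forms, every quartic monomial equals one of
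$$\mathbf v_3^4,\qquad \mathbf v_1\mathbf v_3^3,\qquad \mathbf v_2\mathbf v_3^3,\qquad \mathbf v_1\mathbf v_2\mathbf v_3^2 .$$
The first twelve rows of $M$ thus have rank at least $11$. Their quartics vanish at the linearly independent points $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$. At each of these points, $\Psi_3=4-2(-2)=8$. No nonzero linear multiple of $\Psi_3$ vanishes at all three, so the last three rows raise the rank to at least $14$.

These formal samples are limits of true ones. By Lemma 3, we can choose $\ell$ arbitrarily close to $\ell_*$ so that the motion is regular and $\varrho$ is irrational. Choose $n\ge1$ with $n\varrho$ arbitrarily close to $1/3$ modulo $1$, and choose the speed so that $\tau=nP$. By (2), $R[1]$ and $R[2]$ are then arbitrarily close to $\Pi$ and $\Pi^2$, and the rank remains at least $14$.

When the rank is $14$, (4) gives $\mu(\tilde L)\in\mathbb R\,\mu(L)$, and so $\tilde L\in\mathbb RL$. Almost every motion is non-periodic by Lemma 3, and Lemma 1 completes the proof. $\square$

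### C. Reconstruction

For a non-periodic regular motion with $\operatorname{rank}M=14$, the proof gives a three-step procedure.

1. Read the axis $\ell$, with either sign, from the null vector of $M$. This fixes the curve $R(s)$ through $R[0]$, together with $P$ and $\varrho$.
2. Find the unique $s_1\in[0,P)$ with $\gamma(s_1)=R[1]^\top\ell$.
3. Find the unique $n\in\mathbb Z$ with $R[1]R(s_1)^\top=\exp(2\pi n\varrho\,\ell_\times)$. Then $L=(s_1+nP)\ell/T$.

The last step is the vernier principle: the precession counts the periods of $\gamma$ that the camera has missed.

## V. Robustness to noise and inertia errors

Fix $N\ge3$. We call a motion $\tilde R$ *$\delta$-consistent* with $R$ if $\|\tilde R[k]-R[k]\|\le\delta$ for $0\le k<N$.

**Theorem 3** (*Unambiguous range*). Fix a triaxial Target, $T>0$ and $N\ge3$. For almost every $\omega(0)$ there is $K>0$ such that the following hold for every $\epsilon\in(0,\frac12)$ and all sufficiently small $\delta>0$.

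1. Let $\tilde R$ be a $\delta$-consistent free motion of any body whose inverse inertia satisfies $\|\tilde A-A\|\le\delta$. If $|\tilde\omega(0)|\le\delta^{-1/2+\epsilon}$, then $|\tilde\omega(0)-\omega(0)|\le K\delta$.
2. The Target itself has a $\delta$-consistent motion with $\delta^{-1/2+\epsilon}\le|\tilde\omega(0)|\le\delta^{-1/2-\epsilon}$.

The constant $K$ and the threshold for $\delta$ depend on the motion, and the threshold also depends on $\epsilon$.

*Proof.* For almost every real number $\varrho$ and every $\epsilon>0$, the Borel–Cantelli lemma gives $c_\epsilon>0$ with
$$\operatorname{dist}(n\varrho,\mathbb Z)\ge c_\epsilon|n|^{-1-\epsilon}\qquad(n\in\mathbb Z,\ n\neq0). \tag{6}$$
By Lemma 3 and Theorem 2, almost every motion is regular and satisfies (6), $d\varrho/dh\ne0$ and $\operatorname{rank}M=14$. Fix such a motion. The constants implied by $O(\cdot)$ below are independent of $\tilde R$, $\tilde A$ and $\epsilon$.

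*Item 1.* Since $A$ has simple eigenvalues, a rotation of the second body's frame by $O(\delta)$ makes $\tilde A$ diagonal. This changes its samples by $O(\delta)$ and leaves $\tilde L$ unchanged. Also $\tilde L\ne0$ for small $\delta$, because $R[1]\ne R[0]$.

We first locate the axis. We have $\tilde M=M+O(\delta)$ and $\tilde M\mu(\tilde\ell)=0$. As the kernel of $M$ is $\mathbb R\mu(\ell)$, the vector $\mu(\tilde\ell)$ is within $O(\delta)$ of this line. Hence any quartic with bounded coefficients that vanishes at $\ell$ is $O(\delta)$ at $\tilde\ell$. Apply this to $|\mathbf v|^2(\tilde\ell\cdot\mathbf v)(\mathbf e\cdot\mathbf v)$ for unit vectors $\mathbf e\perp\ell$. We get $\mathbf e\cdot\tilde\ell=O(\delta)$.

Reversing the signs of both $\tilde\ell$ and $\tilde\tau$ if necessary, we can write $T\tilde L=\tilde\tau\tilde\ell$ with $\tilde\tau\in\mathbb R$ and $\tilde\ell=\ell+O(\delta)$. Consequently $\tilde P=P+O(\delta)$ and $\tilde\varrho=\varrho+O(\delta)$, and the solutions of (1) satisfy $\tilde R(s)=R(s)+O(\delta)$ on bounded intervals of $s$.

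Write $\tilde\tau=\tau+s_*+n\tilde P$ with $n\in\mathbb Z$ and $|s_*|\le\tilde P/2$. Then
$$\gamma(\tau+s_*)=\tilde\gamma(\tilde\tau)+O(\delta)=\tilde R[1]^\top\tilde\ell+O(\delta)=\gamma(\tau)+O(\delta).$$
Since $\gamma$ is a simple closed curve with nonzero velocity and least period $P$, this gives $s_*=O(\delta)$. By (2),
$$\exp(2\pi n\tilde\varrho\,\tilde\ell_\times)=\tilde R[1]\,\tilde R(\tau+s_*)^\top=\mathbb I+O(\delta).$$
If $n\neq0$, it follows that $\operatorname{dist}(n\varrho,\mathbb Z)=O(|n|\delta)$. The speed bound gives $|n|=O(\delta^{-1/2+\epsilon})$. By (6),
$$c_\epsilon=O\big(|n|^{2+\epsilon}\delta\big)=O\big(\delta^{3\epsilon/2+\epsilon^2}\big),$$
which is false for small $\delta$. Thus $n=0$ and $\tilde L=L+O(\delta)$. Item 1 follows from $\tilde\omega(0)=\tilde A\tilde R[0]^\top\tilde L$.

*Item 2.* Let $H=\delta^{-(1+\epsilon)/2}$. Dirichlet's approximation theorem gives integers $j$ and $1\le n\le H$ with $|n\varrho-j|\le1/H$. By (6), $n\ge c_\epsilon^{1/(1+\epsilon)}\delta^{-1/2}$. Hence $|\varrho-j/n|\le1/(nH)=o(\delta)$.

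The function $\ell\mapsto\varrho(\ell^\top B[0]\ell)$ on the unit sphere has nonzero differential at the given axis. We can therefore move $\ell$ by $o(\delta)$, keeping $R[0]$ and $|L|$, so that the precession number becomes $j/n$. The new motion is $\delta$-consistent with $R$. In scaled time it has period $nP_*$, where $P_*=P+o(1)$. Replacing $\tau$ by $\tau+nP_*$ leaves all its samples unchanged. The resulting speed lies between two positive constant multiples of $n$, and so lies in the stated range for small $\delta$. $\square$

In particular, suppose that the measurement errors are at most $\delta/2$ and that a bound $|\omega(0)|\le\Omega$ is known. Let an estimator return any motion that obeys this bound and fits the measurements within $\delta/2$. For the motions of Theorem 3 and small $\delta$, its error is at most $K\delta$ whenever $\Omega\le\delta^{-1/2+\epsilon}$.

## VI. Necessity of the hypotheses

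### A. Unknown inertia

Let $R$ be a motion with $L\ne0$, and let $\beta>0$. Then $\exp(\beta s\,\ell_\times)R(s)$ solves (1) with $A+\beta\mathbb I$ in place of $A$. This observation goes back to Sylvester [16]. If $\beta\tau\in2\pi\mathbb Z$, the two bodies have the same attitude at every sampling instant. For large $\beta$, the new principal moments satisfy the triangle inequalities. Thus, if nothing is known about the inertia or the speed, no number of samples determines such a motion.

### B. Axisymmetric Targets

Let $A=a\mathbb I+\beta\,\mathbf e\mathbf e^\top$ with $|\mathbf e|=1$ and $\beta\neq0$. The solution of (1) is
$$R(s)=\exp(as\,\ell_\times)\,R[0]\exp\big(\beta(\ell\cdot R[0]\mathbf e)\,s\,\mathbf e_\times\big).$$
For a non-periodic motion, $\ell$ is neither parallel nor orthogonal to $R[0]\mathbf e$. There are three cases.

- If $a\tau\notin\pi\mathbb Z$, the points $R[k]\mathbf e$, $k=0,1,2$, are distinct. The circle through them determines the momentum axis.
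- If $a\tau$ is an odd multiple of $\pi$, then $R[2]\mathbf e=R[0]\mathbf e\ne\pm R[1]\mathbf e$. Any motion through these samples precesses by half a turn per sample, modulo full turns. Its momentum is thus parallel to $R[0]\mathbf e+R[1]\mathbf e$.
- If $a\tau\in2\pi\mathbb Z$, rotating $\ell$ about $R[0]\mathbf e$ leaves all samples unchanged.

By Lemma 1, three poses determine the motion in the first two cases. In the third case a non-periodic motion has aliases, so Theorem 1 needs triaxiality. For a spherical inertia, all motions are periodic.

### C. Three poses do not always suffice

Take a triaxial Target with $a_1+a_3\ne2a_2$, and a separatrix motion with $\tau=2\pi/a_2$ and $x[1]=0$. By Lemma 6, $R[k]\mathbf n$ is constant and $\gamma[0],\gamma[1],\gamma[2]$ are equally spaced on the circle orthogonal to $\mathbf n$. Hence $R[k]=R[0]\exp(k\phi\,\mathbf n_\times)$ for $k=0,1,2$ and some $\phi\in(-\pi,\pi)$.

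The motion from $R[0]$ with $\tilde\gamma[0]=\mathbf n$ has $\tilde h=a_1+a_3-a_2$ and is regular. With $\tilde\tau=j\tilde P$, $j\in\mathbb N$, it is a $3$-alias whenever $2\pi j\tilde\varrho-\phi\in2\pi\mathbb Z$.

Now replace $A$ by $A+\beta\mathbb I$ in this construction. Then $\mathbf n$ and $\tilde P$ do not change, $2\pi\tilde\varrho$ increases by $\beta\tilde P$, and $\phi$ varies continuously in $(-\pi,\pi)$. In any prescribed interval of positive $\beta$, the intermediate value theorem gives a solution once $j$ is large. So for a dense set of inertias, some non-periodic motion has a $3$-alias.

## VII. Conclusion

For a triaxial Target of known inertia, periodicity of the attitude is the only cause of aliasing. Ten equally spaced exact poses determine every non-periodic motion, and three determine almost every motion. For almost every motion, errors of size $\delta$ limit the speed to order $\delta^{-1/2+o(1)}$. The results assume exactly torque-free motion, and the robustness constants are not uniform over motions. The least number that can replace ten in Theorem 1 lies between four and ten, and we have not determined it.

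## Appendix: Useful properties and lemmas

**Lemma 1** (*Periodicity*).

1. A periodic motion has an alias.
2. A non-periodic motion has no $2$-alias with $\tilde L\in\mathbb RL$.
3. For a non-periodic motion of a triaxial Target, $s\mapsto B(s)$ is injective.

Items 1 and 2 hold for any inertia.

*Proof.* The state of rest has the same samples as a steady spin at rate $2\pi/T$. If $L\ne0$, the motions starting at $R[0]$ with $\tilde L\in\mathbb RL$ run along the same solution $R(s)$ of (1), with an arbitrary step $\tilde\tau\in\mathbb R$. If this solution is periodic, adding a period to $\tau$ gives an alias. Conversely, if $R(\tilde\tau)=R(\tau)$ with $\tilde\tau\ne\tau$, then the solution is periodic, because (1) is autonomous.

If $B(s_1)=B(s_2)$, then $R(s_2)=R(s_1)U$ for a rotation $U$ commuting with $A$. Thus $U$ is diagonal and $U^2=\mathbb I$. Since $R(s)U$ also solves (1), $R(s+s_2-s_1)=R(s)U$ for all $s$. If $s_1\neq s_2$, then $R$ has period $2|s_2-s_1|$. $\square$

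**Lemma 2** (*Equations in the inertial frame*). For a non-steady motion, put $X=|p|^2$, $d_i=(h-a_j)(h-a_l)$ and $D=\prod_i(h-a_i)$. Then $X$ is positive and nonconstant, and
$$X+d_i=(a_i-a_j)(a_i-a_l)\gamma_i^2,\qquad X'^2=-4\prod_i(X+d_i), \tag{7}$$
$$\frac{p'}{p}=\mathrm ih+\frac{X'+2\mathrm iD}{2X},\qquad q=\frac{2p}{\bar p}\Big(m+\mathrm i\frac{p'}p\Big). \tag{8}$$
Moreover, $\operatorname{Im}(p'/p)\ge a_1$.

*Proof.* Let $w=B\ell=RA\gamma=\frac12(p\bar u+\bar pu)+h\ell$. Then $X=|A\gamma|^2-h^2=|\gamma'|^2>0$. Expanding $\gamma^\top(A-a_j\mathbb I)(A-a_l\mathbb I)\gamma$ gives the first identity in (7), which shows that $X$ is nonconstant. Differentiating it with $\gamma_i'=(a_l-a_j)\gamma_j\gamma_l$ gives the second.

Since $w'=RA\gamma'$,
$$\operatorname{Im}(\bar pp')=\ell\cdot(w\times w')=\gamma'^\top A\gamma'\ge a_1X .$$
In the orthonormal basis $\gamma$, $(A\gamma-h\gamma)/\sqrt X$, $\gamma'/\sqrt X$, the symmetric matrix $A-h\mathbb I$ has first column $(0,\sqrt X,0)^\top$. Its determinant, which is $-D$, therefore equals $hX-\gamma'^\top A\gamma'$. This proves the first identity in (8).

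Finally, $B'=w_\times B-Bw_\times$ and $\ell\times w=\frac{\mathrm i}2(p\bar u-\bar pu)$. Hence
$$p'=u^\top B(\ell\times w)=\mathrm i\big(mp-\tfrac12\bar pq\big),$$
which is the second identity in (8). $\square$

**Lemma 3** (*Precession number*). For regular motions, (2) holds with $P$ and $\varrho$ real-analytic in $(h,a_1,a_2,a_3)$, and the motion is periodic if and only if $\varrho\in\mathbb Q$. For fixed $A$ and any null set $Z\subset\mathbb R$, almost every $\omega(0)$ gives a regular motion with $d\varrho/dh\neq0$ and $\varrho\notin Z$.

*Proof.* The rotation $R(P)R(0)^\top$ fixes $\ell$, and (1) is invariant under rotations about $\ell$. Such a rotation adds its angle to $\arg p$. This gives (2) with
$$2\pi\varrho=\int_0^P\operatorname{Im}(p'/p)\,ds\ \ge\ a_1P .$$
Any period of $R$ is a multiple of $P$, so $R$ is periodic exactly when $\varrho\in\mathbb Q$.

The two closed curves on an energy level are exchanged by a half turn about a principal axis, and have the same $P$ and $\varrho$. Analyticity follows from the implicit function theorem for the return time. As $h\to a_2$, the curves approach the equilibria $\pm\mathbf e_2$ along the separatrix, so $P\to\infty$ and $\varrho\to\infty$. Hence $\varrho$ is nonconstant on both $(a_1,a_2)$ and $(a_2,a_3)$, and its critical points are isolated.

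The function $h=\omega^\top I\omega/|I\omega|^2$ is a submersion away from the principal axes. Thus $\omega(0)\mapsto\varrho$ is a submersion outside a null set, and preimages of null sets are null. $\square$

We now use the Weierstrass functions $\wp,\zeta,\sigma$ of a lattice $\Gamma$ and the standard identities [17, Ch. XX]
$$\begin{aligned}
\zeta(z+b)-\zeta(z)-\zeta(b)&=\frac12\,\frac{\wp'(z)-\wp'(b)}{\wp(z)-\wp(b)},\\
\wp(b)-\wp(z)&=\frac{\sigma(z+b)\sigma(z-b)}{\sigma(z)^2\sigma(b)^2},\\
\wp(2b)&=\frac14\Big(\frac{\wp''(b)}{\wp'(b)}\Big)^2-2\wp(b).
\end{aligned} \tag{9}$$
For $\varpi\in\Gamma$, we have $\sigma(z+\varpi)=\pm e^{\eta(\varpi)(z+\varpi/2)}\sigma(z)$, where $\eta$ is additive. Formula (10) below is a form of Jacobi's solution [11]. We derive it because we also need the order of $b$ modulo $\Gamma$.

**Lemma 4** (*Regular motions*). For a regular motion there are a lattice $\Gamma$, numbers $b,z_0\in\mathbb C$ and nonzero constants $\kappa_j$ such that, with $z=z_0+s$ and $y=e^{(\mathrm ih-\zeta(b))s}$,
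$$(\bar q,\ \bar p,\ 1,\ p,\ q)=\Big(\kappa_j\frac{\sigma(z+jb)}{\sigma(z)}\,y^j\Big)_{j=-2}^{2}. \tag{10}$$
Here $z\notin\Gamma$ for real $s$, and $2b,3b\notin\Gamma$. If $4b\in\Gamma$, then $m=a_2$.

*Proof.* Let $X_*=-\frac13\sum d_i$ and $\varepsilon_i=X_*+d_i$. The $\varepsilon_i$ sum to zero. They are distinct, because $d_i-d_j=(h-a_l)(a_i-a_j)$. Let $\Gamma$ be the lattice with $\wp'^2=4\prod(\wp-\varepsilon_i)$. By (7), $X=X_*-\wp(z_0+s)$ for some $z_0$, and $z\notin\Gamma$ since $X$ is finite.

As $\prod d_i=D^2$, we can choose $b$ with $\wp(b)=X_*$ and $\wp'(b)=2\mathrm iD\neq0$. Thus $2b\notin\Gamma$. Also
$$\wp''(b)=2\sum_{i<j}d_id_j=4D(h-m).$$
By (8) and (9), $p'/p=\mathrm ih+\zeta(z+b)-\zeta(z)-\zeta(b)$. Integration gives the formula for $p$, and $\bar p=X/p$ gives the formula for $\bar p$.

Next, put
$$W(z)=m-h+\frac{\mathrm i}2\,\frac{\wp'(z)-\wp'(b)}{\wp(z)-\wp(b)} .$$
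By (8) and its complex conjugate, $q=2(p/\bar p)W(z)$ and $\bar q=2(\bar p/p)W(-z)$. The elliptic function $W$ has exactly two poles, which are simple and lie at $0$ and $-b$. The value of $\wp''(b)$ gives $W(b)=0$. The zeros and the poles have the same sum modulo $\Gamma$, so the other zero is $-2b$. Therefore $W$ is a nonzero multiple of
$$\frac{\sigma(z-b)\,\sigma(z+2b)}{\sigma(z)\,\sigma(z+b)},$$
which completes (10).

Finally, $d_j+d_l=(h-a_i)\big(2(h-m)-(h-a_i)\big)$, and the duplication formula in (9) gives
$$\wp(2b)-\varepsilon_i=d_j+d_l-(h-m)^2=-(a_i-m)^2 . \tag{11}$$
On the other hand, $\wp(b)-\varepsilon_2=(h-a_1)(a_3-h)>0$. So $\wp(2b)\ne\wp(b)$, and $3b\notin\Gamma$. If $4b\in\Gamma$, then $2b$ is a half period, and (11) gives $m=a_i$ for some $i$. Since $a_1+a_2<2m<a_2+a_3$, this index is $2$. $\square$

**Lemma 5** (*Zero estimate*). Let $2b,3b\notin\Gamma$. Let $G$ be the quotient of the group $\mathbb C\times\mathbb C^*$ by the subgroup $\{(\varpi,e^{-\eta(\varpi)b}):\varpi\in\Gamma\}$, written additively. The functions $\sigma(z+jb)y^j/\sigma(z)$ descend to $G$, and so does the zero set of
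$$f(z,y)=\sum_{j=-2}^2c_j\,\sigma(z+jb)\,y^j,\qquad c_2c_{-2}\neq0 .$$
If this zero set contains ten distinct points $Q_0+kQ$, $0\le k\le9$, then $4b\in\Gamma$ and $c_{-1}=c_0=c_1=0$.

*Proof.* The statements about descent follow from the quasi-periodicity of $\sigma$. Adding the disjoint curves $S_0=\{y=0\}$ and $S_\infty=\{y=\infty\}$ completes $G$ to a ruled surface over $\mathbb C/\Gamma$. Translations of $G$ extend to this surface and preserve $S_0$. As $G$ is connected, they also preserve homology classes.

We use intersection numbers on this surface [18, Ch. V, §§1–2]. In particular, two distinct irreducible curves have at most as many common points as their intersection number.

Let $\Phi$ be the class of a fibre. The divisor of $\sigma(z+b)y/\sigma(z)$ is $S_0-S_\infty$ plus a difference of two fibres. Hence $S_0$ and $S_\infty$ have the same class $S$, and
$$S\cdot S=S_0\cdot S_\infty=0,\qquad S\cdot\Phi=1,\qquad \Phi\cdot\Phi=0 .$$
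Let $C$ be the zero divisor of $y^2f$, regarded as a binary quartic on each fibre. It contains neither $S_0$ nor $S_\infty$. The divisor of $f/\sigma(z)$ is $C-2S_0-2S_\infty$ minus one fibre. So $C$ has class $4S+\Phi$, and
$$C\cdot C=8,\qquad C\cdot S=1,\qquad C\cdot\Phi=4 .$$

Suppose that $C$ is reduced and irreducible. It shares nine points with its translate by $-Q$, so the two curves coincide. The only point of $C\cap S_0$ lies over $z=2b$. Hence $Q$ projects to zero in $\mathbb C/\Gamma$, and the ten points lie on one fibre. This contradicts $C\cdot\Phi=4$.

Thus $C$ has at least two components, counted with multiplicity. Each has nonnegative intersection number with $S$, and $C\cdot S=1$. So some component $Y$ has $Y\cdot S=0$. It is disjoint from $S_0$ and $S_\infty$. In particular it is not a fibre, and it covers $\mathbb C/\Gamma$ with some degree $n\in\{1,2,3,4\}$.

The elementary symmetric functions of the $n$ values of $y$ on $Y$ are locally bounded, hence entire in $z$. The preimage of $Y$ in $\mathbb C\times\mathbb C^*$ therefore has an equation
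$$y^n+\alpha_1(z)y^{n-1}+\dots+\alpha_n(z)=0,\qquad \alpha_j(z+\varpi)=e^{-j\eta(\varpi)b}\alpha_j(z),$$
in which $\alpha_n$ has no zeros. The function $\alpha_j(z)\sigma(z+jb)/\sigma(z)$ is elliptic with at most one simple pole, so it is constant. If $jb\notin\Gamma$, it vanishes at $z=-jb$, and then $\alpha_j\equiv0$.

Since $b,2b,3b\notin\Gamma$, we must have $n=4$ and $4b\in\Gamma$, and the equation is $y^4+\alpha_4(z)=0$. For every $z$, the polynomial $y^2f$ is a scalar multiple of this quartic. Its three middle coefficients therefore vanish. $\square$

**Lemma 6** (*Separatrix motions*). Let $\nu=\sqrt{(a_2-a_1)(a_3-a_2)}$. For a separatrix motion there are $x=x_0+\nu s$ and $y=y_0e^{\mathrm ihs}$, with $x_0\in\mathbb R$ and $|y_0|=1$, such that
$$p=\nu y\operatorname{sech}x,\qquad q=2y^2(m-h-\mathrm i\nu\tanh x).$$
There is a constant unit vector $\mathbf n\perp\mathbf e_2$ with $u^\top R\mathbf n=y$ and $\mathbf n^\top A\mathbf n=a_1+a_3-a_2$ such that, for a fixed choice of the two signs,
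$$\gamma=\pm(\tanh x)\,\mathbf e_2\pm(\operatorname{sech}x)\,\mathbf n\times\mathbf e_2 . \tag{12}$$

*Proof.* Here $D=d_1=d_3=0$ and $d_2=-\nu^2$. By (7), $X=\nu^2\operatorname{sech}^2x$ and $\gamma_2^2=\tanh^2x$. Then (8) gives $p$ and $q$.

The unit vector $\mathbf n=(A\gamma-a_2\gamma)/\sqrt X$ is orthogonal to $\mathbf e_2$ and to $\gamma$. It is thus normal to the great circle carrying $\gamma$, and so it is constant. This gives (12), and $u^\top R\mathbf n=p/\sqrt X=y$. The quadratic form of $A$ equals $a_2$ on that great circle, so $\mathbf n^\top A\mathbf n=\operatorname{tr}A-2a_2$. $\square$

The last lemma rests on the addition formulas that solve the Hirota–Kimura map [14], [15, §3.4]. We give a direct proof that covers all motions.

**Lemma 7** (*Bilinear identity*). Every motion satisfies $\Psi_3(L)=0$.

*Proof.* Assume $L\ne0$, and write $\gamma_i'=\lambda_i\gamma_j\gamma_l$ and $\gamma^+(s)=\gamma(s+\tau)$. Since $(\gamma_i^2)'=2\lambda_i\gamma_1\gamma_2\gamma_3$, there is a function $\psi$ with $(\gamma_i^+)^2-\gamma_i^2=\lambda_i\psi$ for all $i$. Put
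$$E_i=\gamma_i^+-\gamma_i,\qquad J_i=\gamma_j\gamma_l^++\gamma_l\gamma_j^+ .$$
Direct differentiation gives
$$E_i'J_i=\lambda_i\psi\,\big(\lambda_l\gamma_j\gamma_j^++\lambda_j\gamma_l\gamma_l^+\big)=E_iJ_i' .$$
Analytic functions with zero Wronskian are linearly dependent, so $E_i(0)J_i(\tau)=E_i(\tau)J_i(0)$. Summing over $i$, we obtain
$$\operatorname{per}(\gamma[1]-\gamma[0],\gamma[1],\gamma[2])=\operatorname{per}(\gamma[2]-\gamma[1],\gamma[0],\gamma[1]).$$
The permanent is symmetric and trilinear, so this is $\Psi_3(\ell)=0$. $\square$
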